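\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\dv}{div}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\kmax}{\kappa_{\max}}
\newcommand{\kmin}{\kappa_{\min}}
\newcommand{\diff}{\mathrm{d}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Utility Of The Manifold K-Norm Gradient Mechanism\\ By Integration By Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fr\'echet mean of $n$ points on a $d$-dimensional Riemannian manifold can be released under $\epsilon$-differential privacy by the K-norm gradient mechanism. Soto, Bharath, Reimherr and Slavkovi\'c gave the rate $O(d^2/(n^2\epsilon^2))$ for its mean squared error, by comparing its density with two Laplace densities and moving the resulting integrals to a tangent space. We prove their theorem by one application of the divergence theorem. The proof uses no coordinates, no volume estimate and no bound on the normalizing constant. It gives an explicit bound for all $n$, $\epsilon$ and $d$, with a constant that depends only on the radius of the data and the curvature bounds, whereas comparing densities loses a factor exponential in $d$. We also give a short proof of their sensitivity bound, and evaluate the constants on spheres, symmetric positive-definite matrices and Kendall's 2D shape space.
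\end{abstract}

\section{Introduction}
Directions, covariance matrices and planar shapes are points of curved spaces, and their means often summarize sensitive data. The dimension of such a space can be large: for shapes it grows with the number of landmarks. A utility guarantee for a private mean should therefore describe the effect of the dimension $d$ along with that of the sample size $n$ and the privacy budget $\epsilon$. \citet{soto} extended the K-norm gradient mechanism (KNG) of \citet{kng} to manifolds. Their main result, Theorem 3 of their paper, states that the private Fr\'echet mean has mean squared error $O(d^2/(n^2\epsilon^2))$, the Euclidean rate.

Theirs is the only proof of this result that we know. It treats the error as a ratio of two integrals and estimates each separately. The density is bounded above and below by Laplace densities, both integrals are moved to a tangent space, the Jacobian is bounded on both sides, and the Euclidean integrals are evaluated in spherical coordinates. The last three steps follow the analysis of the manifold Laplace mechanism by \citet{rbs}. In $\mbR^d$, \citet{kng} identify the limiting law of KNG, and \citet{awanrao} use a similar pair of density bounds for rejection sampling.

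We avoid the ratio altogether. The identity $\Gamma(z+1)=z\Gamma(z)$ is proved by parts, without evaluating either side, and the same calculation can be made on the manifold along the gradient field of the objective. Integration by parts against an unnormalized density is a classical device, familiar from Stein's method \citep[see][]{gorham}. The sign of our boundary term is the observation of \citet{karcher} that the negative gradient field points into any convex ball containing the data. Related estimates on manifolds include those of \citet{goyal} for Gibbs measures with convex potentials under nonnegative Ricci curvature, and the utility bounds of \citet{chang} for diffusion mechanisms. What we add is a choice of vector field suited to KNG, which needs no convexity of the log-density. Our contributions are the following.
\begin{enumerate}[leftmargin=*]
\itemsep 0em
\item We prove the utility theorem of \citet{soto}, under the same hypotheses, from a one-line divergence computation (Theorem~\ref{thm:utility}).
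\item The computation bounds every moment of the error, with no asymptotics and with a constant free of $d$. The earlier argument does not give this uniformity in $d$ (Remark~\ref{rem:compare}).
\item We derive their sensitivity bound from Hessian comparison (Theorem~\ref{thm:sensitivity}), so that no result of \citet{soto} or \citet{rbs} is assumed.
\end{enumerate}
Our three theorems carry the same numbers as their counterparts in \citet{soto}.

\section{Background}
This section fixes notation and states the standard facts that we use. Apart from these, the utility proof needs only the divergence theorem. See \citet{lee} for Riemannian geometry and \citet{dwork} for differential privacy.

\subsection{Differential geometry}
Throughout, $\mcM$ is a complete, connected, $d$-dimensional Riemannian manifold with distance $\rho$, volume measure $\mu$, exponential map $\exp(x,\cdot)$ and injectivity radius $\inj\mcM$. Its sectional curvatures are at most $\kmax$, and we read $\kmax^{-1/2}$ as $+\infty$ when $\kmax\le0$. A lower bound on the sectional curvatures, when assumed, is denoted by $\kmin$. Put
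\[
h_{\max}(t)=\begin{cases}t\sqrt{\kmax}\cot(t\sqrt{\kmax}),&\kmax>0,\\ 1,&\kmax\le0,\end{cases}
\qquad
h_{\min}(t)=\begin{cases}t\sqrt{|\kmin|}\coth(t\sqrt{|\kmin|}),&\kmin<0,\\ 1,&\kmin\ge0,\end{cases}
\]
for $0\le t<R:=\min\{\inj\mcM,\pi\kmax^{-1/2}\}$. Both functions equal $1$ at $t=0$, the first is nonincreasing, and the second is nondecreasing.

\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item \emph{Hessian comparison} \citep[Theorem 11.7]{lee}. The function $\phi_y=\frac12\rho(\cdot,y)^2$ is smooth at every $x$ with $t=\rho(x,y)<R$, and
\[
\nabla\phi_y(x)=-\exp^{-1}(x,y),\qquad h_{\max}(t)\,I\preceq\nabla^2\phi_y(x)\preceq h_{\min}(t)\,I .
\]
The left inequality does not require a lower curvature bound.
\item \emph{Convexity of small balls.} An open or closed ball of radius less than $R/2$ contains the unique minimal geodesic between any two of its points.
\item \emph{The mean is well defined} \citep[Theorem 2.1]{afsari}. If $x_1,\dots,x_n$ lie in an open ball of radius less than $R/2$, then $\sum_i\phi_{x_i}$ has a unique global minimizer, and it lies in that ball.
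\end{enumerate}
All three facts are collected in this form in \citet[Section 2.1]{atv}.

\subsection{Differential privacy}
Datasets $D$ and $D'$ of size $n$ are adjacent, written $D\sim D'$, if they differ in one entry.

\begin{definition}
A mechanism with output law $P_D$ is $\epsilon$-differentially private ($\epsilon$-DP) if $P_D(S)\le e^{\epsilon}P_{D'}(S)$ for all $D\sim D'$ and all measurable $S$.
\end{definition}

Given an objective $F(\cdot\,;D)$, a scale $\sigma>0$ and a ball $B$ chosen independently of the data, KNG restricted to $B$ draws from the density
\begin{equation}\label{eq:density}
f(x;D)\propto\exp\{-\sigma^{-1}\|\nabla F(x;D)\|_x\},\qquad x\in B,
\end{equation}
with respect to $\mu$. Replacing $F$ by the utility $U=-F$, as \citet{soto} do, gives the same density. The scale is set by the usual argument for the exponential mechanism \citep{mcsherry,kng}.

\begin{theorem}\label{thm:dp}
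Suppose that $\|\nabla F(x;D)-\nabla F(x;D')\|_x\le\Delta$ whenever $x\in B$ and $D\sim D'$. Then \eqref{eq:density} with $\sigma=2\Delta/\epsilon$ is $\epsilon$-DP.
\end{theorem}
\begin{proof}
The exponents for $D$ and $D'$ differ by at most $\epsilon/2$. So the unnormalized densities agree up to a factor $e^{\epsilon/2}$, and so do their integrals.
\end{proof}

\section{Differentially private Fr\'echet mean estimation}
The Fr\'echet mean $\bar x$ of $D=\{x_1,\dots,x_n\}$ is the global minimizer of
\[
F(x)=F(x;D)=\frac1{2n}\sum_{i=1}^n\rho(x,x_i)^2=\frac1n\sum_{i=1}^n\phi_{x_i}(x).
\]
We work under the assumption of \citet{soto}.

\begin{assumption}\label{A1}
The data lie in an open geodesic ball $B=B_r(p_0)$ with $r<\frac12\min\{\inj\mcM,\frac\pi2\kmax^{-1/2}\}$.
\end{assumption}

Then $\partial B$ is smooth, $F$ is smooth on a neighborhood of $\overline B$, and $\bar x\in B$. We abbreviate
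\[
a=h_{\max}(2r)\in(0,1],\qquad b=h_{\min}(2r)\in[1,\infty).
\]
We begin with the sensitivity bound. Its only role in the utility theorem is to supply the value of $\sigma$.

\begin{theorem}\label{thm:sensitivity}
If $D\sim D'$ both satisfy Assumption~\ref{A1}, then for all $x\in B$,
\[
\|\nabla F(x;D)-\nabla F(x;D')\|_x\le\Delta:=\frac{2r(2-a)}{n}.
\]
\end{theorem}
\begin{proof}
If $\kmax>0$, put $s=2r\sqrt{\kmax}$ and $S(t)=\sin(st)/s$. Otherwise put $S(t)=t$. We first recall the standard derivation of Rauch's estimate from (G1). Take $v,w\in T_x\mcM$ with $\|v\|<2r$ and $w\ne0$. Let $\Gamma(t,z)=\exp(x,t(v+zw))$ and $J(t)=\partial_z\Gamma(t,0)$, which is nonzero for $0<t\le1$ since $2r<\inj\mcM$. Differentiating $t\,\partial_t\Gamma=\nabla\phi_x(\Gamma)$ in $z$ gives $tJ'=\nabla_J\nabla\phi_x$, so
\[
t\,(\log\|J\|)'\ge h_{\max}(2rt)=t\,(\log S)' .
\]
Since $\|J\|/S\to\|w\|$ as $t\to0$, we get $\|J(1)\|\ge S(1)\|w\|$. Thus the differential of $\exp^{-1}(x,\cdot)$ has norm at most $1/S(1)$ on $B_{2r}(x)\supset B$.

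Let $y,y'$ be the entries in which $D$ and $D'$ differ. By (G2) they are joined in $B$ by a path of length less than $2r$, so
\[
n\|\nabla F(x;D)-\nabla F(x;D')\|_x=\|\exp^{-1}(x,y)-\exp^{-1}(x,y')\|_x\le 2r/S(1).
\]
If $\kmax\le0$, then $1/S(1)=1=2-a$. Otherwise $1/S(1)+a=s(1+\cos s)/\sin s=s\cot(s/2)\le2$.
\end{proof}

For utility we need three immediate consequences of the facts in Section 2.1.

\begin{lemma}\label{lem:basic}
Suppose that Assumption~\ref{A1} holds and that the sectional curvatures are at least $\kmin\in\mbR$. Then
\begin{enumerate}[label=(\roman*)]
\itemsep 0em
\item $aI\preceq\nabla^2F\preceq bI$ on $B$;
\item $\langle\nabla F,\nu\rangle\ge0$ on $\partial B$, where $\nu$ is the outward unit normal;
\item $a\,\rho(x,\bar x)\le\|\nabla F(x)\|_x$ for $x\in B$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Average (G1) over the data, using $\rho(x,x_i)<2r$.
(ii) The minimal geodesic from $x\in\partial B$ to $x_i$ stays in $\overline B$, so its initial velocity $-\nabla\phi_{x_i}(x)$ has nonpositive component along $\nu$. Average over $i$.
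(iii) Let $\gamma:[0,\ell]\to B$ be the unit-speed minimal geodesic from $\bar x$ to $x$. Then $(F\circ\gamma)'(0)=0$ and $(F\circ\gamma)''\ge a$, so $a\ell\le(F\circ\gamma)'(\ell)\le\|\nabla F(x)\|_x$.
\end{proof}

\begin{theorem}\label{thm:utility}
Under the hypotheses of Lemma~\ref{lem:basic}, let $\tilde x$ have density \eqref{eq:density}. For every $\sigma>0$ and every integer $m\ge1$,
\begin{equation}\label{eq:moments}
E\left[\rho(\tilde x,\bar x)^m\right]\le\left(\frac{b\sigma}{a^2}\right)^m d(d+1)\cdots(d+m-1).
\end{equation}
In particular, for the $\epsilon$-DP choice $\sigma=2\Delta/\epsilon=4r(2-a)/(n\epsilon)$,
\begin{equation}\label{eq:main}
E\left[\rho(\tilde x,\bar x)^2\right]\le\frac{16r^2(2-a)^2b^2}{a^4}\cdot\frac{d(d+1)}{n^2\epsilon^2}=O\left(\frac{d^2}{n^2\epsilon^2}\right).
\end{equation}
\end{theorem}
\begin{proof}
Put $V=\nabla F$ and $u=\|V\|/\sigma$, so that $f\propto e^{-u}$. By (iii), $V$ vanishes in $B$ only at $\bar x$. Elsewhere $\langle\nabla u,V\rangle=qu$, where $q=\nabla^2F(V,V)/\|V\|^2$. By (i), $a\le q\le b$ and $\dv V=\operatorname{tr}\nabla^2F\le bd$. Hence for each integer $j\ge0$,
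\begin{equation}\label{eq:div}
\dv\left(u^je^{-u}V\right)=(\dv V+jq-qu)\,u^je^{-u}\le\big(b(d+j)-au\big)\,u^je^{-u}.
\end{equation}
By the divergence theorem and (ii), the left side has nonnegative integral over $B$. (The point $\bar x$ contributes nothing: the divergence is bounded, and the flux through a sphere shrinking to $\bar x$ tends to $0$ because $V(\bar x)=0$.) Therefore
\[
a\,E\left[u(\tilde x)^{j+1}\right]\le b(d+j)\,E\left[u(\tilde x)^j\right].
\]
Taking $j=0,\dots,m-1$ gives $E[u(\tilde x)^m]\le(b/a)^m d(d+1)\cdots(d+m-1)$. Finally, $\rho(\tilde x,\bar x)\le\sigma u(\tilde x)/a$ by (iii).
\end{proof}

\begin{remark}\label{rem:compare}
Parts (i) and (iii) of Lemma~\ref{lem:basic} are standard and also appear in the proof of \citet{soto}. Part (ii) and \eqref{eq:div} replace all the rest of that proof: the upper bound on $\|\nabla F\|$ by parallel transport, the lower bound on the normalizing constant, the passage to $T_{\bar x}\mcM$, the two Jacobian bounds, the extension of the integrals to $\mbR^d$, and their evaluation. The steps removed are also the ones that lose accuracy. As shown in the Supplemental material, they lead to the factor $b^d/a^{d+2}$ where \eqref{eq:main} has $b^2/a^4$.
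\end{remark}

\begin{remark}
In $\mbR^d$ we have $a=b=1$ and $u=\|x-\bar x\|/\sigma$. For fixed $D$ and $\sigma\to0$, the moments of $u(\tilde x)$ tend to those of the Gamma$(d,1)$ law, so \eqref{eq:moments} is asymptotically an equality for all $d$ and $m$. On any $\mcM$, with $\tau=b\sigma/a^2$, summing \eqref{eq:moments} by the binomial series gives $E\exp\{\rho(\tilde x,\bar x)/(2\tau)\}\le2^d$. Markov's inequality then yields
\[
P\big(\rho(\tilde x,\bar x)\ge2\tau(d\log2+t)\big)\le e^{-t},\qquad t\ge0.
\]
\end{remark}

\section{Examples}
We evaluate \eqref{eq:main} on the three families of manifolds studied by \citet{soto}. In each family a single constant serves all dimensions.

\subsection{Spheres}
On the unit sphere of dimension $d\ge2$ the curvature is $1$ and the injectivity radius is $\pi$. So Assumption~\ref{A1} reads $r<\pi/4$, with $a=2r\cot(2r)$ and $b=1$. For the radius $r=\pi/8$ used in their simulations, $a=\pi/4$ and
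\[
E\left[\rho(\tilde x,\bar x)^2\right]\le 9.6\,\frac{d(d+1)}{n^2\epsilon^2}.
\]

\subsection{Symmetric positive-definite matrices}
With the affine-invariant metric, the $k\times k$ positive-definite matrices form a manifold of dimension $d=k(k+1)/2$, with infinite injectivity radius and sectional curvatures in $[-\frac12,0]$ \citep[Appendix I]{cb}. Every $r$ is allowed, $a=1$ and $b=\sqrt2\,r\coth(\sqrt2\,r)$. Hence
\[
E\left[\rho(\tilde x,\bar x)^2\right]\le 32\,r^4\coth^2(\sqrt2\,r)\,\frac{d(d+1)}{n^2\epsilon^2}.
\]

\subsection{Kendall's 2D shape space}
The shapes of $k\ge3$ planar landmarks form the complex projective space $\mathbb CP^{k-2}$ \citep{kendall}. It has real dimension $d=2k-4$, sectional curvatures in $[1,4]$ and injectivity radius $\pi/2$. So Assumption~\ref{A1} reads $r<\pi/8$, with $a=4r\cot(4r)$ and $b=1$. For $r=\pi/16$,
\[
E\left[\rho(\tilde x,\bar x)^2\right]\le 2.4\,\frac{(2k-4)(2k-3)}{n^2\epsilon^2}.
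\]
At this radius and with $k=50$ landmarks, the two factors in Remark~\ref{rem:compare} have ratio $(4/\pi)^{94}>10^9$.

\section{Conclusions and future work}
The utility of KNG for the Fr\'echet mean follows from the recursion for Gamma moments, which holds on a manifold as an inequality. Curvature enters the constant only through the Hessian bounds $a$ and $b$. Restricting the mechanism to a ball adds a boundary term of favorable sign, so the bound holds however close the mean is to the boundary.

The proof of Theorem~\ref{thm:utility} uses nothing about $F$ beyond smoothness, $\nabla F(\bar x)=0$ and Lemma~\ref{lem:basic}. It therefore applies to any objective with these properties, and it would be of interest to find conditions that ensure them for private geodesic regression \citep{kulkarni}. We have not tried to optimize the dependence on $a$ and $b$. In particular, our constant diverges as $r$ approaches $\frac\pi4\kmax^{-1/2}$, as does the earlier one.

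\appendix
\section*{Supplemental material}
\section{The constant obtained by comparing densities}
This calculation supports Remark~\ref{rem:compare} and is not used in any proof above. The argument of \citet{soto} starts from
\[
E\left[\rho(\tilde x,\bar x)^2\right]\le Q_\sigma:=
\frac{\int_B\rho(x,\bar x)^2\,e^{-a\rho(x,\bar x)/\sigma}\,\diff\mu(x)}{\int_Be^{-b\rho(x,\bar x)/\sigma}\,\diff\mu(x)} .
\]
Fix $\mcM$ and $D$, and substitute $x=\exp(\bar x,\sigma v)$. The Jacobian of $\exp(\bar x,\cdot)$ is bounded on $\exp^{-1}(\bar x,B)$ and equals $1$ at the origin, which is an interior point of that set. By dominated convergence,
\[
\lim_{\sigma\to0}\frac{Q_\sigma}{\sigma^2}
=\frac{\int_{\mbR^d}\|v\|^2e^{-a\|v\|}\,\diff v}{\int_{\mbR^d}e^{-b\|v\|}\,\diff v}
=\frac{b^d}{a^{d+2}}\,d(d+1).
\]
The factor $b/a^3$ displayed in their proof is the value of $b^d/a^{d+2}$ at $d=1$. Whenever $a<b$, an argument that passes through $Q_\sigma$ thus gives a constant exponential in $d$. Their proof also enlarges the domain of the denominator to $\mbR^d$. This lowers the ratio, so a further estimate is needed to justify it at finite $\sigma$. Theorem~\ref{thm:utility} shows that the rate they state is nevertheless correct, uniformly in $d$, $n$, $\epsilon$ and the dataset.

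\end{document}
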